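# Overlap gaps and local search on partial solutions: an equivalence for group testing and sparse inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ of $p$ items are hidden, and let $\phi(\ell)$ be the least loss of a $k$-set containing exactly $\ell$ hidden items. A standard heuristic says that if $\phi$ decreases, so that there is no Overlap Gap Property (OGP), then some local search finds the hidden set. Iliopoulos and Zadik based their study of Bernoulli group testing on this heuristic and left its proof open.

We consider symmetric models with $k\to\infty$ and $O(k\log(p/k))$ independent observations, under a $\chi^2$ condition. They include noiseless and noisy Bernoulli group testing, and Gaussian generalized linear models with a binary signal. We prove the following.

1. For $k\le p^{1-\Omega(1)}$, a precise form of the heuristic holds for every loss that is a sum of bounded terms, one per observation. We extend the loss to sets of fewer than $k$ items by a first moment estimate. Greedy descent on this extension approaches a given overlap *if and only if* $\phi$ decreases at a linear rate up to that overlap. We also determine $\phi$ to leading order.
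2. The corresponding statement for Glauber dynamics on $k$-sets is false. In one such landscape with decreasing $\phi$, it fails from a random start at every temperature.
3. In Bernoulli group testing at rates above $\ln 2$, for all $k=o(p)$, changing the objective does not remove the bottleneck. Every weighting of sets of $O(k)$ items that depends only on their columns and on the test outcomes has one.

## 1 Introduction

In group testing, a set $\sigma^*$ of $k$ defective items is hidden among $p$ items, and a test reports whether a group contains a defective. In the Bernoulli design, each item joins each of $n$ tests independently with probability $\nu/k$. The goal is $(1-\gamma)$-approximate recovery: at most $\gamma k$ errors of each kind, asymptotically almost surely (a.a.s.). Performance is measured by the rate $R=\log_2\binom pk/n$. Exhaustive search attains every rate below $1$ [16]. The best known polynomial-time method, separate decoding, attains the rates below $\ln2$ [17]. See [1] for a survey.

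Iliopoulos and Zadik [12] asked whether local search closes this gap. Following Gamarnik and Zadik [9], they fixed a loss $H$ and studied the curve
$$\phi(\ell)=\min\{H(\sigma):\ |\sigma|=k,\ |\sigma\cap\sigma^*|=\ell\}.$$
If $\phi$ rises before it falls, the landscape has the OGP, and low-temperature Markov chains meet a bottleneck.

Their argument had two unproved steps. The first was that $\phi$ decreases at every rate below $1$. Lovig and Zadik [13] disproved this for $k=p^\alpha$ with small $\alpha$, in line with the low-degree detection bounds of [6]. The second step is not specific to group testing, and [12] singles it out as an important conjecture:

*If $\phi$ is decreasing, does some local search algorithm find the hidden set?*

The difficulty is that $\phi$ consists of only $k+1$ numbers. Each is attained by an extremely atypical set, which an efficient algorithm may never visit.

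For mean-field spin glasses, which have no planted signal, the absence of an overlap gap does yield algorithms [18, 14, 7]. In planted problems, positive results for local search have needed separate arguments, as in sparse regression [9, 5]. The general theorem of Chen, Sheehan and Zadik [5] assumes that *every* state has an improving path to the optimum. For Gaussian additive models, Bandeira et al. [3] and Tsirkas, Wang and Zadik [19] relate the annealed Franz–Parisi potential to low-degree polynomials. That potential is a different object from the ground state curve of a given loss. We know of no earlier theorem that derives a recovery algorithm from the monotonicity of $\phi$ for a general class of losses.

We prove such a theorem, with a converse, for bounded additive losses and $n=O(k\log(p/k))$ observations. The search runs on partial solutions. A change of state space is also what makes local dynamics succeed for planted clique in [11].

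## 2 Contributions

We describe the results informally here and state them formally in Appendix B. Write $L=\ln(p/k)$. Throughout, $k\to\infty$, $k=o(p)$ and $n=O(kL)$.

### 2.1 Absence of an overlap gap is equivalent to successful descent

Given a set $A$ of at most $k$ items, fill the remaining places with freshly sampled non-defective items. Let $Z_\beta(A)$ be the expectation of $e^{-\beta H}$ over this filling, and put
$$\Psi(A)=\max_\beta\ -\frac{(k-|A|)L+\ln Z_\beta(A)}{\beta},$$
where $\beta$ ranges over a fine finite grid. This is the first moment estimate of the best loss available by completing $A$ with non-defective items. It equals $H$ on $k$-sets. It can be computed from the loss and the design, without knowing how the outcomes were generated.

The algorithm starts from the empty set. While some item lowers $\Psi$ by at least $\theta L$, it adds any such item.

**Theorem 2.1 (Informal statement).** *Consider a symmetric model satisfying the $\chi^2$ condition, a bounded additive loss, and $k\le p^{1-\Omega(1)}$. The following are equivalent.*

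- *Up to errors $o(kL)$, the curve $\phi$ falls by at least $cL$ per item on $[0,\zeta k)$.*
- *For all $\theta<c$ and $\lambda<\zeta$, and every fine enough grid, a.a.s. every run of the algorithm collects $\lfloor\lambda k\rfloor$ items, all but $o(k)$ of them defective.*

The first condition is the form of monotonicity that [12] derives from its conjecture. Some strictness is needed, since a constant loss has no overlap gap and carries no information. The converse concerns this algorithm only; other algorithms may succeed when a gap is present. Our models do not include planted clique or tensor PCA.

The proof has three steps.

1. For $A\subseteq\sigma^*$, the computable quantity $\Psi(A)$ approximates $\phi(|A|)$.
2. On batches of $\eta k$ items, $\ln Z_\beta$ is nearly additive. The failure probability is small enough for a union bound over all runs. A macroscopic decrease of $\phi$ therefore yields a single improving item.
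3. A likelihood ratio bound shows that a descending path contains few non-defective items.

### 2.2 The curve $\phi$

**Theorem 2.2 (Informal statement).** *For every symmetric model and bounded additive loss, $\phi$ equals a conditional first moment prediction up to $o(kL)$, at all overlaps simultaneously.*

The prediction of [12] averages over the defective columns before taking a logarithm, whereas ours averages afterwards. At overlap zero in group testing, the result extends the random maximum cover formula of [13] from small $\alpha$ to all $k=o(p)$.

### 2.3 Limits of Markov chains

**Proposition 2.3 (Informal statement).** *There is a landscape to which Theorem 2.1 applies for every $\zeta<1$, but on which Glauber dynamics for $H$, started at random, fails in polynomial time at every temperature.*

One might hope to rescue the approach of [12] with a better loss, another temperature, or sets of another size.

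**Theorem 2.4 (Informal statement).** *Consider Bernoulli group testing with any constant $\nu$ and any rate $R>\ln2$. Weight the sets of $O(k)$ items by any symmetric function of their columns and the outcomes. Then there is a bottleneck of depth $\Omega(kL)$ at a small constant overlap. A local chain with these stationary weights, started in equilibrium below the bottleneck, needs $e^{\Omega(kL)}$ steps to cross it.*

The bound in [13] reaches the lower rate $0.678$, for one loss, at low temperature and small $\alpha$. For arbitrary weights, $\ln 2$ is optimal. Theorem 2.4 is not a lower bound against all polynomial-time algorithms.

We use several known ideas. The potential $\Psi$ is in the spirit of the method of conditional expectations [15]. The proof of Theorem 2.2 combines a flatness truncation [2, 10, 13] with Frieze's use of concentration to amplify a weak second moment bound [8]. The passage from bottlenecks to hitting times is standard [4].

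## A Organization of the appendices

Appendix B states the results. Appendix C determines $\phi$. Appendix D proves the equivalence, using a technical lemma whose proof is in Appendix F. Appendix E proves the results on Markov chains.

## B Formal statement of theoretical results

### B.1 The model

Let $p\to\infty$, with $k\to\infty$, $k=o(p)$, $L=\ln(p/k)$ and $n=O(kL)$. All distributions and losses may depend on $p$. The defective set $\sigma^*$ is a uniform $k$-subset of $[p]$, and we condition on it.

We observe $n$ i.i.d. rows $(Y_t,X_{t1},\dots,X_{tp})$. The outcome $Y_t$ and the $k$ defective entries have an arbitrary joint law, invariant under permutations of those entries. Given them, the other entries are i.i.d. with a known law $\mu(\cdot\mid Y_t)$. We call this a *symmetric model*. The *column* of item $i$ is $(X_{ti})_{t\le n}$.

Let $\mathbb Q$ be the law under which the outcomes have the same distribution but all $p$ entries of row $t$ are i.i.d. from $\mu(\cdot\mid Y_t)$. Let $\Lambda_\ell$ be the density, with respect to $\mathbb Q$, of one outcome together with $\ell$ defective entries of its row.

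**Definition B.1.** The model is *regular* if for every constant $\lambda<1$ there is a constant $\Gamma=\Gamma(\lambda)$ such that $\Lambda_\ell$ exists and $\mathbb E_{\mathbb Q}\Lambda_\ell^2\le\Gamma$ for all $\ell\le\lambda k$.

The following models are regular.

1. *An i.i.d. design and any permutation-invariant channel with a bounded number of outputs.* Here $\mathbb E_{\mathbb Q}\Lambda_\ell^2=\sum_y\mathbb E[\Pr(y\mid x_1,\dots,x_\ell)^2]/\Pr(y)$ is at most the number of outputs. This covers noiseless, noisy and threshold group testing.
2. *A standard Gaussian design, with $Y_t$ any randomized function of $\sum_{i\in\sigma^*}X_{ti}$.* If $Y_t$ is the sum itself, then $\mathbb E_{\mathbb Q}\Lambda_\ell^2=(1-\ell/k)^{-1}$. The general case follows by data processing.
3. *The planted cover model.* Here $Y_t$ is constant and $\mu$ is Bernoulli$(q)$ with $(1-q)^k=1/2$. The defective entries are Bernoulli$(q)$, conditioned on not all being zero. Thus $\Lambda_\ell\le2$.

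A *bounded additive loss* is a function on $k$-sets of the form
$$H(\sigma)=\sum_{t=1}^n h\big(Y_t;(X_{ti})_{i\in\sigma}\big),$$
where $h$ is measurable, symmetric in the $k$ entries, and takes values in $[0,1]$. We assume no smoothness, and no relation between $h$ and the channel.

### B.2 The curve and the algorithm

For $|A|\le k$ and $\beta>0$, let $\xi_1,\xi_2,\dots$ be fresh samples from $\mu(\cdot\mid Y_t)$ and define
$$z_{t,\beta}(A)=\mathbb E_\xi\, e^{-\beta h(Y_t;\,(X_{ti})_{i\in A},\,\xi_1,\dots,\xi_{k-|A|})},\qquad Z_\beta(A)=\prod_{t=1}^n z_{t,\beta}(A).$$
Let $G_\beta(\ell)=\mathbb E\ln z_{1,\beta}(K)$ for a fixed $K\subseteq\sigma^*$ of size $\ell$. Put
$$\Psi_\beta(A)=-\frac{(k-|A|)L+\ln Z_\beta(A)}{\beta},\qquad \Phi_\beta(\ell)=-\frac{(k-\ell)L+nG_\beta(\ell)}{\beta}.$$
For an integer $b$, let $\mathcal B=\{1/b,2/b,\dots,b\}$, and set
$$\Psi(A)=\max_{\beta\in\mathcal B}\Psi_\beta(A),\qquad \Phi(\ell)=\sup_{\beta>0}\Phi_\beta(\ell).$$

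**Theorem B.2.** *For every symmetric model and bounded additive loss,*
$$\frac1{kL}\max_{0\le\ell\le k}|\phi(\ell)-\Phi(\ell)|\to0\quad\text{in probability}.$$

**Definition B.3.** Let $\zeta\in(0,1]$ and $c>0$ be constants. The landscape is *gap-free on $[0,\zeta)$ with slope $c$* if, for all constants $\lambda<\zeta$ and $\delta>0$, a.a.s.
$$\phi(\ell')\le\phi(\ell)-c(\ell'-\ell)L+\delta kL\qquad\text{for all }0\le\ell\le\ell'\le\lambda k.$$

This allows bumps of height $o(kL)$ and excludes long flat stretches. We write $A+i$ for $A\cup\{i\}$.

> **Descent**$(\lambda,\theta,b)$
> 1. Set $A\leftarrow\emptyset$.
> 2. While $|A|<\lfloor\lambda k\rfloor$ and some $i\notin A$ has $\Psi(A+i)\le\Psi(A)-\theta L$, add any such $i$ to $A$.
> 3. Return $A$.

A run is *complete* if it returns $\lfloor\lambda k\rfloor$ items.

**Theorem B.4.** *Consider a regular symmetric model with $k\le p^{1-\Omega(1)}$ and a bounded additive loss.*

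*(a) For all constants $\lambda<1$, $\theta,\gamma>0$ and $b$, a.a.s. no run selects more than $\gamma k$ non-defective items.*

*(b) For constants $\zeta\in(0,1]$ and $c>0$, the following are equivalent.*

- *(i) The landscape is gap-free on $[0,\zeta)$ with slope $c$.*
- *(ii) For all $\lambda\in(0,\zeta)$, $\theta\in(0,c)$ and all sufficiently large constants $b$, a.a.s. every run is complete.*
- *(iii) Statement (ii) holds with "some run" in place of "every run".*

*(c) Suppose that $h$ can be evaluated and $\mu$ can be sampled in polynomial time. If for every $\zeta<1$ the landscape is gap-free on $[0,\zeta)$ with some positive slope, then Descent achieves $(1-\gamma)$-approximate recovery in randomized polynomial time, for every constant $\gamma>0$.*

The landscape of [12] is obtained by deleting the negative tests and every item in them. Conditionally on what is deleted, it is the planted cover model, with $H$ counting the rows that $\sigma$ misses. For $1/2<R<1$, the estimates in [12] on the numbers of remaining tests and items show that the reduced instance has $kL/(n\ln2)\to2R-1$.

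**Corollary B.5.** *In the planted cover model with this loss, suppose that $kL/(n\ln 2)\to\tau\in(0,1)$. For $\lambda\in[0,1)$ put $r=2^{\lambda-1}$, and let $y\in(0,r)$ solve*
$$\frac{1-r}{r}\,\mathrm{KL}(y\,\|\,r)=\tau\ln\frac1r,$$
*where $\mathrm{KL}$ is the binary relative entropy. Then $\phi(\lfloor\lambda k\rfloor)/n\to f(\lambda):=y(1-r)/r$ in probability, locally uniformly in $\lambda$. Moreover, $f'(\lambda)<0$ if and only if*
$$\ln\frac{1-y}{1-r}-(r-y)>\tau r.\tag{1}$$
*If $\tau\le0.02$, this holds for every $\lambda\in[0,1)$.*

At $\lambda=0$, the two sides of (1) agree numerically at $1/R\approx1.4749$, the constant found in [13].

### B.3 Markov chains

Glauber dynamics, as in [12], proposes a uniformly random swap $\sigma\to\sigma'$. It accepts with probability $1/(1+e^{\beta(H(\sigma')-H(\sigma))})$.

**Proposition B.6.** *There are a regular symmetric model with $k=\lfloor\sqrt p\rfloor$ and a bounded additive loss with the following properties. For every $\zeta<1$, the landscape is gap-free on $[0,\zeta)$ with a positive slope. Yet for every $\beta=\beta(p)\ge0$ and constant $\varepsilon>0$, Glauber dynamics run for polynomially many steps from a uniform $k$-set a.a.s. never holds $\varepsilon k$ defective items.*

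A *local weight* assigns to each set $\sigma$ a finite number $w(\sigma)\ge0$. It depends only on the outcomes and the columns of $\sigma$, symmetrically in those columns. It vanishes when $|\sigma|>k'$, for some $k'=O(k)$. It need not come from a bounded or additive loss. Let $W_j$ be the total weight of the sets with exactly $j$ defective items, and let $I(\ell)=\mathbb E\ln\Lambda_\ell$.

**Theorem B.7.** *Consider a regular symmetric model, constants $\lambda,\delta\in(0,1)$, and $\ell=\lfloor\lambda k\rfloor$. If $nI(\ell)\le(1-\delta)\ell L$, then for every local weight, a.a.s.*
$$W_\ell\le e^{-\delta\ell L/4}\sum_{j<\ell}W_j.\tag{2}$$
*Suppose that (2) holds and the sum is positive. Take any Markov chain with stationary law $\pi\propto w$ that adds at most one item per step. Started from $\pi$ conditioned on overlap less than $\ell$, it reaches overlap $\ell$ within $T$ steps with probability at most $Te^{-\delta\ell L/4}$.*

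**Corollary B.8.** *In Bernoulli group testing with any constant $\nu>0$ and constant rate $R>\ln2$, the hypothesis of Theorem B.7 holds for some $\lambda,\delta>0$.*

## C Proofs related to the curve $\phi$

Fix $\ell$ and write $G(\beta)=G_\beta(\ell)$. Tilt the fresh entries of a row by $e^{-\beta h}$. Then $-G'$ is the average tilted mean of $h$, and $G''\in[0,1/4]$ is its average tilted variance. The average relative entropy of the tilt is
$$\kappa(\beta)=\beta G'(\beta)-G(\beta).$$
Since $\kappa(0)=0$ and $\kappa'=\beta G''$, we have $0\le\kappa\le\beta^2/8$.

**Lemma C.1.** *For all $\ell$, we have $0\le\Phi(\ell)-\max_{\beta\in\mathcal B}\Phi_\beta(\ell)\le(n+kL)/b$.*

*Proof.* The derivative of $-G/\beta$ is $-\kappa/\beta^2\in[-1/8,0]$, and $-(k-\ell)L/\beta$ is nondecreasing. Rounding $\beta\le b$ up to the grid therefore loses at most $n/b$. Replacing $\beta>b$ by $b$ loses at most $kL/b$. ∎

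**Lemma C.2.** *For constant $b$, a.a.s. $|\Psi_\beta(K)-\Phi_\beta(|K|)|\le\sqrt{nk}=o(kL)$ for all $K\subseteq\sigma^*$ and $\beta\in\mathcal B$.*

*Proof.* The variables $-\beta^{-1}\ln z_{t,\beta}(K)$ are i.i.d. and lie in $[0,1]$. By Hoeffding's inequality, each of the $2^kb^2$ bounds fails with probability at most $2e^{-2k}$. ∎

### C.1 Proof of Theorem B.2

Fix constants $b$ and $\delta>0$.

*Lower bound.* Let $K\subseteq\sigma^*$ and $m=k-|K|$. At most $\binom pm\le e^{mL+k}$ sets $\sigma$ have $\sigma\cap\sigma^*=K$. Given the outcomes and the defective columns, the expected sum of $e^{-\beta H(\sigma)}$ over these sets is at most $e^{k-\beta\Psi_\beta(K)}$.

By Markov's inequality and a union bound, a.a.s. this sum is at most $e^{2k-\beta\Psi_\beta(K)}$ for all $K$ and all $\beta\in\mathcal B$. Hence $H(\sigma)\ge\Psi(\sigma\cap\sigma^*)-2bk$ for every $\sigma$. The two lemmas give
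$$\phi(\ell)\ge\Phi(\ell)-(n+kL)/b-o(kL).$$

*Upper bound.* The case $\ell=k$ follows from Lemma C.2. Fix $K\subseteq\sigma^*$ of size $\ell<k$ and put $m=k-\ell$. Let $\beta$ be the largest number in $(0,b]$ with $n\kappa(\beta)\le mL$. Either equality holds or $\beta=b$, so
$$E:=-nG'(\beta)=\Phi_\beta(\ell)+\frac{mL-n\kappa(\beta)}\beta\le\Phi(\ell)+\frac{kL}b.\tag{3}$$

Let $\omega$ consist of the outcomes and the columns of $K$. Complete $K$ with $m$ non-defective items, indexed by $[m]$. For $J\subseteq[m]$, set
$$q_J=Z_\beta(K\cup J)/Z_\beta(K),\qquad q=q_{[m]}.$$
Then $q$ is a probability density, and $q_J$ is its conditional expectation given $\omega$ and the columns in $J$.

Under the law tilted by $q$, the rows remain i.i.d. and $H$ has mean $E$. Also, $\ln q_J$ is a sum of $n$ i.i.d. terms in $[-b,b]$, whose common mean we call $\kappa_{|J|}$. We have $\kappa_0=0$ and $\kappa_m=\kappa(\beta)$.

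By the chain rule, $\kappa_{j+1}-\kappa_j$ is the average relative entropy, with respect to $\mu$, of one tilted entry given $\omega$ and $j$ other entries of its row. By exchangeability and convexity of relative entropy, this difference is nondecreasing in $j$. Therefore
$$n\kappa_j\le\frac jm\,n\kappa_m\le jL.$$

Call the completion *flat* if $H\le E+\delta kL$ and $\ln q_J\le|J|L+\delta kL$ for every $J$. By Hoeffding's inequality, the tilted probability that it is not flat is at most $(2^k+1)e^{-\Omega(kL)}=o(1)$.

Now choose $m$ disjoint pools of non-defective items, each of size $N=\lfloor(p-k)/k\rfloor\ge e^L/2$. Let $V$ be the average of $q\,\mathbf 1_{\rm flat}$ over the $N^m$ completions that use one item from each pool. Then $\mathbb EV\ge1/2$.

Two completions that agree exactly on $J$ are conditionally independent given $\omega$ and their shared columns. The expected product of their terms is thus at most
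$$\mathbb E\big[q_J^2\,\mathbf 1\{q_J\le e^{|J|L+\delta kL}\}\big]\le e^{|J|L+\delta kL}.$$
Such pairs form a fraction at most $N^{-|J|}$ of all pairs. Summing over $J$ gives $\mathbb EV^2\le3^ke^{\delta kL}$.

Let $M$ be the least loss among these completions. For large $p$, the second moment inequality gives
$$\Pr[M\le E+\delta kL]\ge\Pr[V>0]\ge e^{-2\delta kL}.$$
Changing one row changes $M$ by at most $1$. By McDiarmid's inequality, each tail of $M-\mathbb EM$ at distance $s$ has probability at most $e^{-2s^2/n}$. The lower tail forces
$$\mathbb EM\le E+\delta kL+\sqrt{\delta nkL}.$$
The upper tail gives $\phi(\ell)\le M\le\mathbb EM+\delta kL$ with probability $1-e^{-\Omega(kL)}$, uniformly in $\ell$. Take a union bound over $\ell$ and use (3). Since $b$ and $\delta$ are arbitrary, the theorem follows. ∎

### C.2 Proof of Corollary B.5

A row is missed by $\lambda k$ given defective items with probability $2\cdot2^{-\lambda}(1-r)=(1-r)/r$. The fresh entries miss it with probability $r$. Hence $\Phi(\lfloor\lambda k\rfloor)/n$ converges, locally uniformly, to
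$$\sup_{\beta>0}\ -\frac1\beta\Big[\tau\ln\frac1r+\frac{1-r}r\ln(1-r+re^{-\beta})\Big].$$

Put $y=re^{-\beta}/(1-r+re^{-\beta})$. The equation for the maximizer is the one in the statement, and the maximum is $y(1-r)/r$. There is a unique solution because $\tau<1$ and $r\ln\frac1r\le(1-r)\ln\frac1{1-r}$ for $r\ge1/2$. Differentiating at the maximizer gives
$$f'(\lambda)=-\frac{\ln2}{\beta r}\Big[\ln\frac{1-y}{1-r}-(r-y)-\tau r\Big].$$

Finally, the equation for $y$ implies $\tau r\le\mathrm{KL}(y\|r)\le\tau$. If $\tau\le0.02$, Pinsker's inequality gives $y\ge0.4$. The left side of (1) then exceeds $\mathrm{KL}(y\|r)$ by
$$y\ln\frac{1-y}{1-r}+y\ln\frac ry-(r-y)\ \ge\ (r-y)\Big(\frac y{1-y}+\frac yr-1\Big)>0.\qquad∎$$

## D Proof of Theorem B.4

In this appendix the model is regular and $k\le p^{1-\Omega(1)}$, so $\ln p=O(L)$. Define the *score* of $i\notin A$ by
$$s_\beta(i\mid A)=\ln Z_\beta(A+i)-\ln Z_\beta(A).$$
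Then
$$\Psi_\beta(A)-\Psi_\beta(A+i)=\frac{s_\beta(i\mid A)-L}{\beta}.\tag{4}$$

The next lemma says that most scores barely react to a small change in the set or the temperature.

**Lemma D.1.** *Fix constants $\lambda<1$ and $\bar\beta,\delta>0$. For every sufficiently small constant $\eta>0$ and all large $p$, each of the following bounds fails with probability at most $p^{-3k}$.*

*(a) Fix distinct items $i_1,\dots,i_T$ with $T\le\lambda k$. Fix sets $B_r\subseteq A_r\subseteq\{i_1,\dots,i_{r-1}\}$ with $|A_r\setminus B_r|\le\eta k$, and numbers $\beta_r,\beta_r'\in(0,\bar\beta]$ with $|\beta_r-\beta'_r|\le\eta$. Then*
$$\sum_{r=1}^T\big|s_{\beta_r}(i_r\mid A_r)-s_{\beta'_r}(i_r\mid B_r)\big|\le\delta kL.$$

*(b) Fix $B\subseteq A$ with $|A|\le\lambda k$ and $|A\setminus B|\le\eta k$, and fix $\beta\in(0,\bar\beta]$. Then $|\ln Z_\beta(A)-\ln Z_\beta(B)|\le\delta kL$.*

Each application below involves at most $p^{2k}$ choices of items, sets and temperatures. So a.a.s. the bound holds for all of these choices at once.

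**Corollary D.2.** *For constants $\lambda<1$, $b$ and $\varepsilon>0$, there is $\gamma>0$ such that a.a.s.*
$$|\Psi_\beta(A)-\Phi_\beta(|K|)|\le\varepsilon kL$$
*whenever $\beta\in\mathcal B$, $K\subseteq A\cap\sigma^*$, $|A|\le\lambda k$ and $|A\setminus K|\le2\gamma k$.*

*Proof.* Apply Lemma D.1(b) with $\bar\beta=b$, and take $2\gamma\le\eta$. This gives $|\Psi_\beta(A)-\Psi_\beta(K)|\le b(2\gamma+\delta)kL$ for all such pairs. Take $\delta$ and $\gamma$ small and use Lemma C.2. ∎

### D.1 Descending paths contain few non-defective items

We prove part (a). Let $\delta=\theta\gamma/(2b)$, and take $\eta$ from Lemma D.1 with $\bar\beta=b$.

Suppose that a run selects $i_1,\dots,i_T$. Put $A_r=\{i_1,\dots,i_{r-1}\}$, and let $\beta_r\in\mathcal B$ attain $\Psi(A_r)$. Then
$$\Psi_{\beta_r}(A_r+i_r)\le\Psi(A_r+i_r)\le\Psi_{\beta_r}(A_r)-\theta L.$$
By (4), $s_{\beta_r}(i_r\mid A_r)\ge(1+\theta/b)L$.

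Cut the list into consecutive blocks of length $\lfloor\eta k\rfloor$, the last one possibly shorter. Let $B_r$ be the union of the blocks before the one containing $i_r$. Let $F=\{r:i_r\notin\sigma^*\}$. Lemma D.1(a), applied to all lists and temperatures, shows that a.a.s. every run satisfies
$$\Sigma:=\sum_{r\in F}s_{\beta_r}(i_r\mid B_r)\ge(1+\theta/b)|F|L-\delta kL.\tag{5}$$

The sum $\Sigma$ does not depend on the order within blocks. It is determined by the assignment of items to the $O(1)$ blocks and by the temperatures of the non-defective items. For a given value of $|F|$, there are at most $\binom p{|F|}e^{O(k)}\le e^{|F|L+O(k)}$ such choices.

For a fixed choice, $\mathbb Ee^\Sigma=1$. Indeed, condition on the outcomes and all defective columns, and integrate out the non-defective columns from last to first. Each factor $Z_{\beta_r}(B_r+i_r)/Z_{\beta_r}(B_r)$ integrates to $1$.

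Markov's inequality and a union bound now show that a.a.s. $\Sigma\le|F|L+\delta kL$ for every choice. Comparing with (5) gives $|F|\le2b\delta k/\theta=\gamma k$. ∎

### D.2 An improving item always exists

**Proposition D.3.** *Assume (i), and let $\lambda<\zeta$ and $0<\theta<c$. For every sufficiently large constant $b$, there is $\gamma>0$ such that a.a.s. the following holds. Every $A$ with $|A|\le\lambda k$ and $|A\setminus\sigma^*|\le\gamma k$ admits an item $i\in\sigma^*\setminus A$ with $\Psi(A+i)\le\Psi(A)-\theta L$.*

*Proof.* Fix $\lambda'\in(\lambda,\zeta)$ and put $\rho=\lambda'-\lambda$. By (i) and Theorem B.2,
$$\Phi(\ell)-\Phi(\ell')\ge c(\ell'-\ell)L-o(kL)\qquad\text{uniformly for }\ell\le\ell'\le\lambda'k.\tag{6}$$

*Step 1: the relevant temperatures are bounded.* Call $\beta$ *relevant* at $\ell\le\lambda k$ if $\Phi_\beta(\ell)\ge\Phi(\ell)-c\rho kL/2$. Letting $\beta\to\infty$ shows that $\Phi(\ell)\ge0$. Also $\Phi_\beta(\ell)\le n-(1-\lambda)kL/\beta$. So every relevant $\beta$ is at least a constant $\beta_0>0$.

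For an upper bound, let $\ell'=\lfloor\lambda'k\rfloor$, and take $K\subseteq K'\subseteq\sigma^*$ of sizes $\ell$ and $\ell'$. The ratio $U=z_{1,\beta}(K')/z_{1,\beta}(K)$ has mean $1$ under $\mathbb Q$. By Jensen and Cauchy–Schwarz,
$$G_\beta(\ell')-G_\beta(\ell)=2\,\mathbb E\ln\sqrt U\le2\ln\mathbb E_{\mathbb Q}\big[\Lambda_{\ell'}\sqrt U\big]\le\ln\Gamma(\lambda').$$
Hence $\Phi_\beta(\ell)-\Phi_\beta(\ell')\le n\ln\Gamma(\lambda')/\beta$. For relevant $\beta$, the left side is at least $c\rho kL/3$, by (6). So $\beta$ is at most a constant $\beta_1$. Neither $\beta_0$ nor $\beta_1$ depends on $b$.

*Step 2: choice of constants.* We choose them in the following order.

- Let $\delta=\beta_0(c-\theta)\rho/16$.
- Take $\eta<1$ from Lemma D.1 for $(\lambda',\beta_1,\delta)$, small enough that $(\beta_1+\eta)\eta\le\rho/3$ and $\eta\theta\le\beta_0(c-\theta)/4$. Put $m=\lfloor\eta^2k\rfloor$.
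- Let $\varepsilon=\min\{c\rho/8,\ (c-\theta)\eta^2/15\}$.
- Let $b$ be any constant for which the error in Lemma C.1 is at most $\varepsilon kL$.
- Take $\gamma$ from Corollary D.2 for $(\lambda',b,\varepsilon)$.

*Step 3: if no item improves $A$, single scores are small.* Suppose that $A$ violates the conclusion. Let $K=A\cap\sigma^*$ and $\ell=|K|$. For $i\in\sigma^*\setminus A$, let $\beta(i)$ attain $\Psi(A+i)$. Then
$$\Psi_{\beta(i)}(A+i)>\Psi(A)-\theta L\ge\Psi_{\beta(i)}(A)-\theta L.\tag{7}$$
By (4),
$$s_{\beta(i)}(i\mid A)<(1+\theta\beta(i))L.\tag{8}$$
Apply Corollary D.2 to $A$ and to $A+i$, both with this $K$. Together with the first inequality in (7) and Lemma C.1, it gives
$$\Phi_{\beta(i)}(\ell)\ge\Phi(\ell)-3\varepsilon kL-\theta L\ge\Phi(\ell)-4\varepsilon kL.\tag{9}$$
So $\beta(i)$ is relevant and lies in $[\beta_0,\beta_1]$.

*Step 4: batches have large scores.* Take $\lfloor\rho k\rfloor$ items of $\sigma^*\setminus A$. Divide $[0,\beta_1]$ into intervals of length at most $\eta$, and group the items by the interval containing $\beta(i)$. There are at most $\beta_1/\eta+1$ groups. In each group, use the value $\beta(i)$ of one member as a representative.

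Cut each group into batches of $m$ items and discard the remainder. At most $(\beta_1+\eta)\eta k\le\rho k/3$ items are discarded, so at least $\rho k/2$ remain.

Let $C$ be a batch with representative $\beta$. By Corollary D.2, (9) and (6),
$$\begin{aligned}\Psi_\beta(A)-\Psi_\beta(A\cup C)&\ge\Phi_\beta(\ell)-\Phi_\beta(\ell+m)-2\varepsilon kL\\&\ge\Phi(\ell)-\Phi(\ell+m)-6\varepsilon kL\\&\ge cmL-7\varepsilon kL\ \ge\ \tfrac{c+\theta}2\,mL.\end{aligned}$$
Let $A_i$ consist of $A$ and the items that precede $i$ in its batch. Telescoping (4) gives
$$\sum_{i\in C}s_\beta(i\mid A_i)\ge\Big(1+\beta\,\frac{c+\theta}2\Big)mL.$$
Subtract (8) and use $\beta(i)\le\beta+\eta$:
$$\sum_{i\in C}\big[s_\beta(i\mid A_i)-s_{\beta(i)}(i\mid A)\big]\ge\Big(\frac{\beta_0(c-\theta)}2-\eta\theta\Big)mL\ge\frac{\beta_0(c-\theta)}4\,mL.$$
Summed over all batches, this is at least $2\delta kL$.

Now apply Lemma D.1(a) to the list consisting of $A$ followed by the batches. For the items of $A$, use equal sets and equal temperatures, so that their terms vanish. The choices are determined by the list, the size of $A$ and the temperatures, so there are at most $p^{2k}$ of them. The lemma bounds the same sum by $\delta kL$, a contradiction. ∎

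### D.3 Completing the proof

*(i) implies (ii).* Take $b$ and $\gamma$ from Proposition D.3. By part (a), a.a.s. every set visited by a run has at most $\gamma k$ non-defective items. By the proposition, no run stops early.

*(ii) implies (iii).* This is immediate.

*(iii) implies (i).* Fix $\lambda<\lambda'<\zeta$, $\theta<c$ and $\varepsilon>0$. Choose $b$ so large that (iii) applies to $(\lambda',\theta)$ and the error in Lemma C.1 is at most $\varepsilon kL$. Choose $\gamma<\lambda'-\lambda$ small enough for Corollary D.2.

By (iii) and part (a), a.a.s. some run selects $\lfloor\lambda'k\rfloor$ items, at most $\gamma k$ of them non-defective. Given $\ell\le\ell'\le\lambda k$, let $A$ and $A'$ be its first sets with $\ell$ and $\ell'$ defective items. They are at least $\ell'-\ell$ steps apart, so
$$\begin{aligned}\Phi(\ell')\le\Psi(A')+2\varepsilon kL&\le\Psi(A)-\theta(\ell'-\ell)L+2\varepsilon kL\\&\le\Phi(\ell)-\theta(\ell'-\ell)L+3\varepsilon kL.\end{aligned}$$
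Since $\varepsilon$ and $c-\theta$ can be arbitrarily small, Theorem B.2 gives (i).

*Part (c).* Take $1-\gamma<\lambda<\zeta<1$, let $c$ be a slope for $\zeta$, and set $\theta=c/2$. A run evaluates $\Psi$ at most $kp+1$ times. Each $z_{t,\beta}$ is the mean of a variable in $[e^{-b},1]$ that we can sample. By Hoeffding's inequality, $O(n^2\ln p)$ fresh samples per mean make all evaluations of $\Psi$ accurate to within $1$, a.a.s.

With this accuracy, each accepted step lowers the true $\Psi$ by at least $cL/4$. The run stops early only if no item lowers it by $3cL/4$. Apply part (a) with margin $c/4$ and Proposition D.3 with margin $3c/4$. For large $b$, the output has $\lfloor\lambda k\rfloor$ items, of which $o(k)$ are non-defective. ∎

## E Proofs related to Markov chains

### E.1 Proof of Proposition B.6

Start with the planted cover model with $k=\lfloor\sqrt p\rfloor$ and $\tau=0.02$. Denote its row loss by $h_0$ and its total loss by $H_0$. By Corollary B.5, it is gap-free on $[0,\zeta)$ for every $\zeta<1$.

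Attach to each entry an independent uniform label from a finite set, so large that a.a.s. no row repeats a label. Let $Y_t$ be a table of independent standard Gaussians indexed by multisets of $k$ labels. Let $g_t(\sigma)$ be the value at the labels of $\sigma$, clipped to $[-\ln p,\ln p]$. Use the loss
$$h=\frac12\Big(h_0+\frac12+\frac{g_t(\sigma)}{\ln^2p}\Big)\in[0,1].$$
The model is still regular. Since $|2H-H_0-n/2|\le n/\ln p=o(kL)$, it is still gap-free.

Let $T=p^{O(1)}$ be the number of steps, and choose a constant $\beta_0>0$ with $2\beta_0n\le\varepsilon kL/2$.

*Case $\beta\le\beta_0$.* The stationary and uniform laws are within a factor $e^{\beta n}$ of each other. So at every time, the law of the chain is at most $e^{2\beta n}$ times the uniform law. The probability of ever holding $\varepsilon k$ defective items is at most $Te^{2\beta n}2^ke^{-\varepsilon kL}=o(1)$.

*Case $\beta>\beta_0$.* Condition on the labels being distinct within each row. A.a.s. no clipping occurs on the sets that the chain examines. On these sets,
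$$2H(\sigma)=H_0(\sigma)+\frac n2+\frac{\sqrt n}{\ln^2p}\,N(\sigma),$$
where the $N(\sigma)$ are independent standard Gaussians, independent of $H_0$.

A.a.s. every item covers $O(\ln p)$ rows, so a swap changes $H_0$ by $O(\ln p)$. Put $v=n^{-1/4}$. A swap that changes $N$ by more than $v$ changes $\beta H$ by at least $p^{\Omega(1)}$ in the same direction. A.a.s., therefore, every such proposal is accepted if it lowers $N$ and rejected otherwise.

List the values $N_1,N_2,\dots$ in the order in which their sets are first examined, padding to length $T+1$ with independent Gaussians. This sequence is i.i.d. Let $m_j=\min_{i<j}N_i$. A.a.s. $|m_j|\le\ln p$ for all $j$, and in that range
$$\Pr\big[|N_j-m_j|\le v\ \big|\ m_j\big]\le O(v\ln p)\,\Pr[N_j<m_j\mid m_j].$$
Since $\Pr[N_j<m_j]=1/j$, the probability that any such near-tie occurs is $O(v\ln^2p)+o(1)=o(1)$.

Without near-ties, induction shows that the chain always sits at the running minimum of $N$, and every other examined value exceeds that minimum by more than $v$. So the chain moves only at records, whose expected number is $O(\ln p)$. Its initial overlap is $o(k)$ a.a.s., and hence the overlap stays $o(k)$. ∎

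### E.2 Proof of Theorem B.7

Fix $C\subseteq\sigma^*$ of size $\ell$, and let $U=([p]\setminus\sigma^*)\cup C$. Define
$$r_C=\frac{\sum_{C\subseteq\sigma\subseteq U}w(\sigma)}{\sum_{\sigma\subseteq U}w(\sigma)},$$
with $0/0=0$. This depends only on the outcomes and the columns in $U$. Under $\mathbb Q$ those columns are exchangeable, and a set of positive weight has at most $\binom{k'}\ell$ subsets of size $\ell$. Hence
$$\mathbb E_{\mathbb Q}\,r_C\le\binom{k'}\ell\Big/\binom{|U|}\ell\le e^{-\ell L+O(k)}.$$

The true law of these data has density $\mathcal L_C=\prod_t\Lambda_\ell(Y_t,(X_{ti})_{i\in C})$ with respect to $\mathbb Q$. Under the true law, $\mathbb E\Lambda_\ell\le\Gamma$ and $\mathbb E\Lambda_\ell^{-1}\le1$, so $\ln\Lambda_\ell$ is uniformly subexponential. By Bernstein's inequality,
$$\mathcal L_C\le e^{(1-\delta/2)\ell L}$$
with probability $1-e^{-\Omega(kL)}$. So this holds a.a.s. for all of the at most $2^k$ sets $C$. By a change of measure,
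$$\mathbb E\sum_Cr_C\,\mathbf 1\{\mathcal L_C\le e^{(1-\delta/2)\ell L}\}\le e^{-\delta\ell L/2+O(k)}.$$
Thus a.a.s. $\sum_Cr_C\le e^{-\delta\ell L/3}$.

The numerators of the $r_C$ sum to $W_\ell$, and each denominator is at most $\sum_{j\le\ell}W_j$. Therefore $W_\ell\le e^{-\delta\ell L/3}\sum_{j\le\ell}W_j$, which implies (2).

The initial law of the chain is at most $\pi/\pi(\text{overlap}<\ell)$. By stationarity, the same bound holds at every later time. A union bound over $T$ steps finishes the proof. ∎

### E.3 Proof of Corollary B.8

Let $\mathrm{Ent}$ be the binary entropy in nats. Here $I(\ell)$ is the mutual information between an outcome and $\ell$ defective entries, so
$$I(\lfloor\lambda k\rfloor)\to\mathrm{Ent}(e^{-\nu})-e^{-\nu\lambda}\,\mathrm{Ent}(e^{-\nu(1-\lambda)}).$$
The limit vanishes at $\lambda=0$, where its derivative is $\ln(e^{-\nu})\ln(1-e^{-\nu})\le\ln^22$. Since $n\sim kL/(R\ln2)$, the limit of $nI(\ell)/(\ell L)$ is at most $(\ln 2)/R+O(\lambda)$. This is less than $1$ for small $\lambda$. ∎

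**Remark E.1.** The constant $\ln2$ cannot be lowered. For $R<\ln2$, $\nu=\ln2$ and $k=p^\alpha$, separate decoding makes $o(k)$ errors, deciding each item from its column and the outcomes [17]. Give a $k$-set weight $p^a$ if it contains $a$ accepted items. For $j<\lambda k$, a set of overlap $j$ has $\Omega(k^2)$ swaps that raise its overlap and multiply its weight by $p$. Each set arises from at most $kp$ swaps. So $W_{j+1}\ge\Omega(k)W_j$, and (2) fails.

## F Proof of Lemma D.1

We first work with a single row under $\mathbb Q$, conditionally on its outcome. Its entries $x_i$ are then i.i.d. We drop the row index. Constants $C$ depend only on $\lambda$ and $\bar\beta$. Put
$$a_\beta(i\mid A)=z_\beta(A+i)-z_\beta(A),\qquad u_\beta(i\mid A)=\frac{a_\beta(i\mid A)}{z_\beta(A)}.$$
The row contributes $\ln(1+u_\beta(i\mid A))$ to the score, and all values of $z$ lie in $[e^{-\bar\beta},1]$.

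*Step 1: variance bounds from symmetry.* Fix the entries of $A$ and regard $e^{-\beta h}$ as a function of the $k-|A|$ fresh entries. The first-order terms of its Hoeffding decomposition are orthogonal, and each is distributed as $a_\beta(i\mid A)$. By Bessel's inequality, for every value of the entries $x_A$,
$$\mathbb E_{\mathbb Q}[a_\beta(i\mid A)\mid x_A]=0,\qquad\mathbb E_{\mathbb Q}[a_\beta(i\mid A)^2\mid x_A]\le\frac1{k-|A|}\le\frac Ck.\tag{10}$$
Likewise,
$$a_\beta(i\mid A+j)-a_\beta(i\mid A)=z_\beta(A+i+j)-z_\beta(A+i)-z_\beta(A+j)+z_\beta(A)$$
is distributed as each of the $\binom{k-|A|}2$ orthogonal second-order terms. Its second moment is therefore at most $C/k^2$.

Pass from $B$ to $A$ one item at a time. The increments of $z$ and of $a$ are martingale differences, so for $|A\setminus B|\le\eta k$,
$$\mathbb E_{\mathbb Q}\big(z_\beta(A)-z_\beta(B)\big)^2\le C\eta,\qquad\mathbb E_{\mathbb Q}\big(a_\beta(i\mid A)-a_\beta(i\mid B)\big)^2\le\frac{C\eta}k.$$
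The same bounds hold if the terms involving $B$ use a temperature $\beta'$ with $|\beta-\beta'|\le\eta$. Indeed, $|e^{-\beta h}-e^{-\beta'h}|\le\eta$, and Bessel's inequality applies to this difference too.

Write $a,z$ for the quantities at $(A,\beta)$ and $a',z'$ for those at $(B,\beta')$. We have $a/z-a'/z'=(a-a')/z+a'(1/z-1/z')$. In the last term, integrate over $x_i$ first and use (10). This gives
$$\mathbb E_{\mathbb Q}\big(u_\beta(i\mid A)-u_{\beta'}(i\mid B)\big)^2\le\frac{C\eta}k.\tag{11}$$

*Step 2: the contribution of one row.* For part (a), fix signs $\epsilon_r=\pm1$. Let $u_r=u_{\beta_r}(i_r\mid A_r)$ and $u'_r=u_{\beta'_r}(i_r\mid B_r)$, and put
$$D=\sum_{r=1}^T\epsilon_r\big[\ln(1+u_r)-\ln(1+u'_r)\big].$$
On the range of these variables, $\psi(u)=\ln(1+u)-u$ satisfies
$$|\psi(u)|\le Cu^2,\qquad|\psi(u)-\psi(u')|\le C|u-u'|(|u|+|u'|).$$

Reveal $x_{i_1},x_{i_2},\dots$ in order. The sum $\sum_r\epsilon_r(u_r-u'_r)$ is a martingale, with second moment at most $C\eta$ by (11). By Cauchy–Schwarz, (10) and (11), each difference $\psi(u_r)-\psi(u'_r)$ has expected absolute value at most $C\sqrt\eta/k$. Therefore
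$$\mathbb E_{\mathbb Q}|D|\le C\sqrt\eta.\tag{12}$$

Each term of $D$ is at most $2\bar\beta$ in absolute value. By (10), its conditional mean and conditional second moment given the past are both $O(1/k)$. For a constant $\vartheta>0$, its conditional exponential moment of order $2\vartheta$ is thus $1+O_\vartheta(1/k)$. Multiplying these bounds,
$$\mathbb E_{\mathbb Q}\,e^{2\vartheta D}\le C_\vartheta,\tag{13}$$
where $C_\vartheta$ does not depend on $\eta$.

For part (b), take $D=\pm(\ln z_\beta(A)-\ln z_\beta(B))$. It satisfies (12) by Step 1, and (13) because it is bounded.

In both cases, Cauchy–Schwarz and Markov's inequality give
$$\mathbb E_{\mathbb Q}\,e^{\vartheta D}\le e+\sqrt{C_\vartheta\,\mathbb Q[\vartheta D>1]}\le e+\sqrt{C_\vartheta\,C\vartheta\sqrt\eta}\le4,$$
once $\eta$ is small enough in terms of $\vartheta$.

*Step 3: all rows, and the planted law.* Let $\mathcal E$ be the event that the claimed bound fails. The rows are independent, so Chernoff's bound and a union bound over the signs give
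$$\mathbb Q[\mathcal E]\le2^k4^ne^{-\vartheta\delta kL}.$$
The event $\mathcal E$ involves only the outcomes and at most $\lambda k$ fixed columns. The density of their true law with respect to $\mathbb Q$ has second moment at most $\Gamma^n$. By Cauchy–Schwarz,
$$\Pr[\mathcal E]\le\big(\Gamma^n\,2^k4^ne^{-\vartheta\delta kL}\big)^{1/2}.$$
Since $n=O(kL)$ and $\ln p=O(L)$, a large enough constant $\vartheta$ makes this at most $p^{-3k}$. Choosing $\vartheta$ first and then $\eta$ completes the proof. ∎
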